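# What Posterior Predictives Learn from Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior-data fitted network (PFN) imitates the posterior predictive distribution (PPD) of a fixed prior. Nagler (2023) proposed to reduce its bias by passing it only the $k$ nearest of the $n$ training samples. We determine what this does to the PPD itself. Besides setting a bandwidth, $k$ selects a polynomial degree. For any $\beta>0$ and $k\asymp n^{2\beta/(2\beta+d)}$, the localized PPD of any sufficiently smooth, nondegenerate prior attains the minimax rate over $\beta$-Hölder classification problems, without logarithmic factors. The prior need not be Gaussian or contain the truth: a Bayesian tanh network of fixed width suffices. For non-integer $\beta$, the predictor is asymptotically a least-squares local polynomial of degree $\lfloor\beta\rfloor$. At regular points, the prior enters the limit law only when $\beta$ is an even integer. The same mechanism limits the number of neighbors. Under the classical conditions $k\to\infty$ and $k/n\to0$, the squared exponential prior in dimension $d\ge2$ is pointwise consistent for all continuous truths if and only if $\limsup\log k/\log n<1$.

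## 1. Introduction

### 1.1 Localized PFNs in Brief

A PFN is trained once, on data sets simulated from a prior, and then used as a fixed map from data to predictions (Müller et al., 2022; Hollmann et al., 2023). The ideal outcome of this training is the PPD. Nagler (2023) argued that vanishing bias requires a predictor to be local, and that a frozen transformer is not. His remedy keeps only the nearest neighbors of the test feature. Retrieval of this kind has since been combined with fine-tuning (Thomas et al., 2024).

### 1.2 The Question

The motivation given for localization is that the target looks almost constant on a small ball. This suggests that a localized PFN behaves like a nearest-neighbor average. It would then be consistent whenever $k\to\infty$ and $k/n\to0$, and unable to exploit more than two derivatives.

We ask whether this describes a perfectly trained PFN. *Which estimator does a PPD become when it sees only nearest neighbors, and how many should it see?* Neither of the two expectations turns out to be correct.

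### 1.3 Summary

- **Theoretical framework** (Section 2): We define the localized PPD and describe priors through their Taylor coefficients at the test feature.
- **When localized PPDs can learn** (Section 3): For smooth priors, $k\to\infty$ and $k\le n^{1-\epsilon}$ suffice. The second condition cannot be weakened. Without it, the predicted probability can oscillate between 0 and 1.
- **How fast they learn** (Section 4): A suitable $k$ gives the minimax rate at every smoothness level below that of the prior.
- **What remains of the prior** (Section 5): Usually nothing does, to first order. The first exception is $k\asymp n^{4/(d+4)}$, the exponent in Nagler's experiment.
- **Insights on specific priors** (Section 6): The conditions hold for Gaussian processes and fixed-width tanh networks. One Gaussian prior with a hold-out choice of $k$ adapts to all $\beta$.

Appendix A contains the proofs.

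### 1.4 Related Work

**Nearest-neighbor Gaussian processes.** The closest work is Allison et al. (2026). For Gaussian process regression on nearest neighbors, they prove consistency and the minimax rate for Hölder exponents at most 1. For larger exponents they report numerical evidence. Under a different design condition, we cover all exponents, as well as non-Gaussian priors and the nonlinear classification likelihood. Vazquez and Bect (2009) relate pointwise consistency of noiseless kriging to Lebesgue constants, which is the linear idea behind Theorem 3.2.

**Flat limits.** Kernel methods turn into polynomial ones when the length scale diverges on a fixed data set (Driscoll and Fornberg, 2002). Barthelmé et al. (2023) show this for Gaussian process models, where the scaling of the amplitude sets the degree. In our setting the prior is frozen, the sample grows, and $k$ plays this role.

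**Local fitting.** Gozalo and Linton (2000) fit a parametric model locally to obtain a nonparametric estimator. Hjort (2026) places priors on local polynomial coefficients. Banerjee and Sarkar (2026) train networks on nearest neighbors and choose $k$ by Lepski's method. Here no local model is chosen or trained, since one global prior is conditioned on fewer samples. Our upper bounds use the classical combination of tests and prior mass (Ghosal and van der Vaart, 2017).

## 2. Theoretical Framework

### 2.1 Statistical Model

The data $\mathcal D_n=(Y_i,X_i)_{i=1}^n$ are iid from a law $P_0$ on $\{0,1\}\times\mathbb R^d$. Write
$$p_0(s)=P_0(Y=1\mid X=s)=\sigma(g_0(s)),\qquad \sigma(z)=1/(1+e^{-z}).$$
We fix a test feature $x$. The following design condition allows $x$ to lie on the boundary of the support.

**(A1)** $X$ has a density bounded by $L$, and $P_0(\|X-x\|\le r)\ge r^d/L$ for all $r\le1$.

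The prior $\Pi$ is the law of a random log-odds function $g$, independent of the feature distribution. It does not depend on $n$.

### 2.2 The Localized PPD

Let $\mathcal D_n(x)$ consist of the $k=k_n$ samples whose features are closest to $x$. The *localized PPD* is
$$\pi_{n,k}(x)=\int\sigma(g(x))\,d\Pi(g\mid\mathcal D_n(x)).$$
This is the procedure of Nagler (2023, Section 6.4), applied to an exact PPD.

**Remark 2.1.** The neighbors are selected by their features alone, and the features are independent of $g$. Under the prior, $\pi_{n,k}(X)$ is therefore the conditional probability of $Y=1$ given $X$ and $\mathcal D_n(X)$. So it is also the optimal predictor when localization is built into pre-training.

### 2.3 Taylor Coefficients

For an integer $\ell\ge0$, let $\Phi(u)=(u^\alpha)_{|\alpha|\le\ell}\in\mathbb R^D$ collect the monomials of degree at most $\ell$. The index $0$ refers to the constant monomial. For $\gamma\in(\ell,\ell+1]$, define
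$$J(g)=\Bigl(\frac{\partial^\alpha g(x)}{\alpha!}\Bigr)_{|\alpha|\le\ell},\qquad M_\gamma(g)=\sup_{0<\|u\|\le1}\frac{|g(x+u)-J(g)^\top\Phi(u)|}{\|u\|^\gamma}.$$

An informal calculation explains the results below. The neighbors fill a ball of radius about $r=(k/n)^{1/d}$. A Taylor coefficient of order $j$ changes $g$ by about $r^j$ on this ball, and $k$ labels resolve changes of size $k^{-1/2}$. If $k\asymp n^{2\beta/(2\beta+d)}$, then $k^{-1/2}\asymp r^\beta$. The data thus determine the coefficients of order below $\beta$, and those of order above $\beta$ have no effect.

## 3. When Localized PPDs can Learn

Consistency requires smooth paths, but very little of the prior's support.

**(A2)** The paths of $g$ are infinitely differentiable, and $g(x)$ has support $\mathbb R$. For every integer $\gamma\ge1$ there is $c>0$ with $\mathbb E_\Pi e^{cM_\gamma(g)}<\infty$.

**Theorem 3.1.** *Assume (A1) and (A2), and let $g_0$ be continuous at $x$. If*
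$$k\to\infty\quad\text{and}\quad\limsup_{n\to\infty}\frac{\log k}{\log n}<1,\tag{1}$$
*then $\pi_{n,k}(x)\to p_0(x)$ in probability.*

Nearest-neighbor averages only need $k\to\infty$ and $k/n\to0$ (Stone, 1977). For the PPD, every sequence in the gap between these conditions and (1) fails.

**Theorem 3.2.** *Let $d\ge2$, and let $\Pi$ be the centered Gaussian process with covariance $\exp(-\|s-s'\|^2/2)$. Let $X$ have a density that is constant and positive near $x$. Suppose that*
$$k\to\infty,\qquad k/n\to0,\qquad\limsup_{n\to\infty}\frac{\log k}{\log n}=1.$$
*Then there is a continuous $p_0:\mathbb R^d\to[1/4,3/4]$ with $p_0(x)=1/2$ such that, almost surely,*
$$\liminf_{n\to\infty}\pi_{n,k}(x)=0,\qquad\limsup_{n\to\infty}\pi_{n,k}(x)=1.$$

This prior satisfies (A2) by Lemma 6.1, so the two theorems give a necessary and sufficient condition. For example, take $k=\lceil n/\log n\rceil$. The predictor is then local, and the plain average of the same labels converges to $1/2$. Yet the PPD becomes nearly certain of each label infinitely often. The cause is that the implicit polynomial degree grows without bound.

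## 4. How Fast Localized PPDs Learn

Fix $\beta>0$ and set $\ell=\lfloor\beta\rfloor$. Let $\mathcal P(\beta,L)$ be the set of laws that satisfy (A1) and, for some $j_0\in\mathbb R^D$ with $\|j_0\|\le L$,
$$|g_0(x+u)-j_0^\top\Phi(u)|\le L\|u\|^\beta\qquad\text{for all }\|u\|\le1.\tag{2}$$
Every $\beta$-Hölder ball of log-odds functions satisfies (2) for some $L$.

**(A3)** Under $\Pi$, the vector $J(g)$ has a bounded, continuous, strictly positive density $\varphi$. For some $\gamma\in(\beta,\ell+1]$, all moments of $M_\gamma(g)$ are finite.

**Theorem 4.1.** *Assume (A3) and $k\asymp n^{2\beta/(2\beta+d)}$. Then*
$$\sup_{P_0\in\mathcal P(\beta,L)}\mathbb E\,\{\pi_{n,k}(x)-p_0(x)\}^2\le Cn^{-2\beta/(2\beta+d)}.$$

This is the pointwise minimax rate (Stone, 1980). The only richness that (A3) asks of the prior concerns finitely many derivatives at one point. Globally, every function in its support may be far from $g_0$. There is also no penalty for a prior that is much smoother than the truth.

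**Remark 4.2.** The rate also holds for Gaussian process regression. Let $Y=g_0(X)+\varepsilon$, where $\varepsilon$ has conditional mean zero and bounded conditional variance. Assume (A1) and (2), with $g_0$ bounded, and let $\Pi$ be a centered Gaussian prior satisfying (A3). Then the posterior mean from the same $k$ neighbors, computed with any fixed positive noise variance, has mean squared error $O(n^{-2\beta/(2\beta+d)})$ at $x$.

## 5. What Remains of the Prior

### 5.1 Non-Integer Exponents

Let $\hat p_\ell(x)$ be the value at $x$ of the ordinary least-squares polynomial of degree $\ell$ fitted to the labels in $\mathcal D_n(x)$.

**Theorem 5.1.** *In the setting of Theorem 4.1, let $\beta\notin\mathbb N$ and $P_0\in\mathcal P(\beta,L)$. Then*
$$\sqrt k\,\{\pi_{n,k}(x)-\hat p_{\lfloor\beta\rfloor}(x)\}\to0\quad\text{in probability}.$$

Any two priors satisfying (A3) thus give the same prediction, up to a term of smaller order than the sampling error.

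### 5.2 Integer Exponents

If $\beta=\ell$, the prior and the data carry comparable information about the coefficients of order $\ell$. Split $\Phi=(\Phi_1,\Phi_2)$ and $J=(J_1,J_2)$ into the orders below $\ell$ and the order $\ell$. For $U$ uniform on the unit ball, put
$$\Gamma_{ij}=\mathbb E[\Phi_i(U)\Phi_j(U)^\top],\qquad\Sigma=\Gamma_{22}-\Gamma_{21}\Gamma_{11}^{-1}\Gamma_{12},\qquad\omega=p_0(x)\{1-p_0(x)\}.$$
Let $\mathbf a^\top$ be the row of $\Gamma_{11}^{-1}\Gamma_{12}$ with index $0$.

**Theorem 5.2.** *Let $\beta=\ell\in\mathbb N$ and assume (A1) and (A3). Let $g_0$ be $\ell$ times continuously differentiable, and let the feature density $f_0$ be continuous at $x$. With $v_d$ the volume of the unit ball, suppose that*
$$\sqrt k\,\bigl\{k/(nv_df_0(x))\bigr\}^{\ell/d}\to b\in(0,\infty).$$
*Then*
$$\sqrt k\,\{\pi_{n,k}(x)-p_0(x)\}\to\zeta+b\,\omega\,\mathbf a^\top\{J_2(g_0)-\hat J_2\}\quad\text{in distribution}.$$
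*Here $\hat J_2$ is the posterior mean of $J_2$ under the prior density proportional to $\varphi(J_1(g_0),\cdot)$, given one observation from the model $\mathcal N(J_2,(b^2\omega\Sigma)^{-1})$. This observation is drawn at $J_2=J_2(g_0)$, and $\zeta\sim\mathcal N(0,\omega(\Gamma_{11}^{-1})_{00})$ is independent of it.*

The number $\mathbf a^\top J_2$ is the value at $0$ of the projection of $J_2^\top\Phi_2$ onto polynomials of lower degree. For odd $\ell$ it vanishes by symmetry, so the prior again drops out. For even $\ell$ we have $\mathbf a\ne0$, because $\|u\|^\ell$ minus its projection is an orthogonal polynomial in $\|u\|^2$, with all its zeros in $(0,1)$.

Nagler's experiment uses $k=\lceil n^{4/(d+4)}\rceil$, capped at 500. Without the cap this is the case $\ell=2$, and the limit becomes
$$\mathcal N(0,\omega)+\frac{b\,\omega}{2(d+2)}\bigl\{\Delta g_0(x)-\widehat{\Delta g}\bigr\},$$
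where $\widehat{\Delta g}$ is the corresponding posterior mean of the Laplacian. At this exponent, the only role of the prior is to estimate and subtract the curvature bias.

## 6. Insights on Specific Priors

### 6.1 Gaussian Processes

**Lemma 6.1.** *A centered stationary Gaussian process with a nonzero spectral density $S$ satisfies (A3) if $\int\|\xi\|^{2\nu}S(\xi)\,d\xi<\infty$ for some $\nu>\beta$. The squared exponential prior satisfies (A2), and it satisfies (A3) for every $\beta$.*

Without localization, the squared exponential prior can learn regression functions of finite smoothness at only a logarithmic rate (van der Vaart and van Zanten, 2011). With localization, it is adaptive although its length scale never changes.

**Corollary 6.2.** *Let $X$ have a density on $[0,1]^d$ that is bounded above and away from zero. Compute $\pi_{\lfloor n/2\rfloor,k}$ from half of the data with the squared exponential prior. Choose $k$ among the powers of two by minimizing squared error on the other half. For every $\beta>0$, the resulting predictor $\hat\pi$ satisfies*
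$$\mathbb E\,\{\hat\pi(X)-p_0(X)\}^2=O(n^{-2\beta/(2\beta+d)}),$$
*uniformly over $g_0$ in any ball of $C^\beta(\mathbb R^d)$.*

### 6.2 Neural Networks of Fixed Width

PFN priors are commonly built from small random networks. Consider
$$g(s)=\sum_{i=1}^H a_i\tanh(w_i^\top s+b_i),\tag{3}$$
where all weights are independent standard normal variables.

**Lemma 6.3.** *For every $\beta$ and $d$ there is $H_0$ such that (3) satisfies (A3) at every $x$ whenever $H\ge H_0$.*

This prior is parametric. On the full data, results such as Nagler's Theorem 3.1 promise at most convergence to the best network of width $H$. On nearest neighbors, the same PPD is minimax optimal over an infinite-dimensional class.

## 7. Discussion

A localized PFN does not need a prior that is rich in the global sense. It needs a smooth prior that can produce every low-order Taylor polynomial. The context size then chooses the bandwidth and the matching degree together, and it should stay below a power $n^{1-\epsilon}$.

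These results concern the exact PPD. A trained network inherits them only to the extent that it approximates the PPD on tightly clustered contexts, which is a reason to include such contexts in pre-training. Condition (A3) excludes ReLU networks when $\beta\ge1$, and mixtures with a component whose Taylor coefficients are degenerate. Theorem 3.2 is a statement about one test feature and gives no lower bound on integrated risk. We have not proved it for $d=1$.

## A. Proofs

Constants $c,C>0$ may change between lines and never depend on $n$, which is taken large. We use the Remez inequality of Brudnyi and Ganzburg (1973). If $B\subset\mathbb R^d$ is a convex body, $E\subset B$ has positive volume, and $P$ is a polynomial of degree at most $N$, then
$$\sup_B|P|\le(4d\,|B|/|E|)^N\sup_E|P|.\tag{4}$$

### A.1 Preliminaries

Assume (A1), $k\to\infty$ and $k/n\to0$, and fix $\ell$. Let $r=(k/n)^{1/d}$, and let $R$ be the distance from $x$ to its $(k+1)$th neighbor. Label the $k$ neighbors $1,\dots,k$ in random order, and put $U_i=(X_i-x)/R$.

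**Lemma A.1.** *There is $c_1\in(0,1)$ such that the following event $\mathcal E$ has probability at least $1-Ce^{-ck}$: we have $cr\le R\le Cr$, and for every unit vector $e\in\mathbb R^D$, at least $k/2$ indices satisfy $|e^\top\Phi(U_i)|\ge c_1$.*

*Proof.* The bounds on $R$ follow from (A1) and Chernoff's inequality. Given $R\le1$, the $U_i$ are iid on the unit ball with density at most $L^2$. The supremum of $|e^\top\Phi|$ on this ball is bounded below, uniformly in $e$. So by (4), $|e^\top\Phi(U_i)|>2c_1$ has probability at least $3/4$ for small $c_1$. Now apply Hoeffding's inequality on a finite $c_1/\sqrt D$-net of the sphere. ∎

In Sections A.1, A.2, A.4 and A.6, we condition on features in $\mathcal E$. Let $\mathbb P_g$ be the law of the $k$ labels under $g$, and let $\mathbb P_0=\mathbb P_{g_0}$. Define
$$\Lambda_g=\frac{d\mathbb P_g}{d\mathbb P_0},\qquad Z=\int\Lambda_g\,d\Pi(g),\qquad S=\frac1k\sum_{i=1}^k\{Y_i-p_0(X_i)\}\Phi(U_i).$$
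For any set $A$ of functions and any $u,z>0$, Fubini's theorem gives
$$\mathbb E_0\,\Pi(A\mid\mathcal D_n(x))\le\mathbb P_0(\|S\|>u)+\mathbb P_0(Z<z)+\frac1z\int_A\mathbb P_g(\|S\|\le u)\,d\Pi(g).\tag{5}$$
By Hoeffding's inequality, the first term is at most $Ce^{-cku^2}$. The next two lemmas handle the others.

**Lemma A.2.** *Let $\max_i|g_0(X_i)|\le C$. There are $c_2,c_3>0$ with the following property. If $0<t\le\min(\|\theta\|,1)$ and*
$$\max_i|(g-g_0)(X_i)-\theta^\top\Phi(U_i)|\le c_2\|\theta\|,$$
*then $\mathbb P_g(\|S\|\le c_3t)\le C\exp\{-ck\min(\|\theta\|,1)^2\}$.*

*Proof.* Put $z_i=\theta^\top\Phi(U_i)/\|\theta\|$ and $\tau=\min(\|\theta\|,1)$, and take $c_2\le c_1/2$. Then $\theta^\top\mathbb E_gS/\|\theta\|$ is the average of the terms $z_i\{\sigma(g(X_i))-\sigma(g_0(X_i))\}$.

A term with $|z_i|\ge c_2$ is nonnegative, and a term with $|z_i|<c_2$ is at least $-c_2\tau$. If $|z_i|\ge c_1$, then $|(g-g_0)(X_i)|\ge c_1\|\theta\|/2$, so the term is at least $c_4\tau$, with $c_4$ independent of $c_2$. At least half of the terms are of this last kind.

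Taking also $c_2\le c_4/4$ gives $\|\mathbb E_gS\|\ge c_4\tau/4$. Set $c_3=c_4/8$ and apply Hoeffding's inequality. ∎

**Lemma A.3.** *If $\max_i|(g-g_0)(X_i)|\le\eta$ for all $g$ in a set $G$, then for $z>0$,*
$$\mathbb P_0\bigl(Z<\Pi(G)e^{-k\eta^2/8-z}\bigr)\le e^{-2z^2/(k\eta^2)}.$$

*Proof.* Since $\sigma'\le1/4$, every $g\in G$ satisfies
$$\log\Lambda_g\ge\sum_i\{Y_i-p_0(X_i)\}(g-g_0)(X_i)-k\eta^2/8.$$
Average over $\Pi(\cdot\mid G)$, then apply the inequalities of Jensen and Hoeffding. ∎

### A.2 Proof of Theorem 3.1

By (1), there is an integer $\gamma=\ell+1$ with $kr^\gamma\to0$. By (A2), $\Pi(M_\gamma>k)\le Ce^{-ck}$. Define $\theta_0=g(x)-g_0(x)$ and $\theta_\alpha=R^{|\alpha|}J_\alpha(g)$ for $\alpha\ne0$. Uniformly on $\{M_\gamma\le k\}$, continuity of $g_0$ gives
$$(g-g_0)(X_i)=\theta^\top\Phi(U_i)+o(1).$$
Fix $t\in(0,1]$, and take $A=\{|g(x)-g_0(x)|>t\}$ and $u=c_3t$. By Lemma A.2, the integral in (5) is at most $Ce^{-ckt^2}$.

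For $\eta>0$, the set $G=\{|g(x)-g_0(x)|\le\eta/2,\ M_1(g)\le K\}$ has positive prior mass if $K$ is large. It eventually satisfies the hypothesis of Lemma A.3. Hence $Z\ge\Pi(G)e^{-2k\eta^2}$ with probability tending to one. Choosing $2\eta^2<ct^2$ makes (5) tend to zero. Since $t$ was arbitrary, the claim follows. ∎

### A.3 Proof of Theorem 3.2

By stationarity, take $x=0$. Pass to a subsequence with $\log k/\log n\to1$. In this proof, define $r$ by $P_0(\|X\|\le r)=k/n$, and put $\rho=r^2$. Then $\rho\to0$ and $\log(1/\rho)=o(\log k)$. Let $B_r$ be the ball of radius $r$ and $\mu$ the uniform law on it. With probability tending to one, all $k$ neighbors lie in $B_{2r}\subset B_1$.

**Step 1: A polynomial model.** The prior has the representation
$$g(s)=e^{-\|s\|^2/2}\sum_\alpha\xi_\alpha s^\alpha/\sqrt{\alpha!},\qquad\xi_\alpha\ \text{iid }\mathcal N(0,1).$$
Put $N=\lceil\log k/\sqrt{\log\log k}\,\rceil$. Then $C^N=k^{o(1)}$, while $N!$ exceeds every power of $k$. Let $V$ be the span of the terms with $|\alpha|\le2N$, with norm $\|g\|_{\mathbb H}^2=\sum\xi_\alpha^2$.

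On $B_1$, the omitted terms are bounded by $T=\sum_{|\alpha|>2N}|\xi_\alpha|/\sqrt{\alpha!}$, so they change the log-likelihood by at most $kT$. Since $\alpha!\ge|\alpha|!/d^{|\alpha|}$, the weights in $T$ sum to $o(1/k)$. Jensen's inequality gives $\mathbb Ee^{kT}\to1$. The omitted terms are independent of the others and vanish at $0$. Dropping them thus changes the posterior of $g(0)$ by $o(1)$ in total variation. From now on we work on $V$.

For $g=e^{-\|s\|^2/2}P(s)$ we have $\|g\|_{\mathbb H}^2=(P(\partial)P)(0)$, which is invariant under orthogonal maps. With $t=\|s\|^2/r^2$, the radial elements of $V$ are $g=e^{-\rho t/2}\sum_{j\le N}a_jt^j$. Computing $\Delta^j\|s\|^{2j}$ gives
$$\|g\|_{\mathbb H}^2=\sum_j\frac{a_j^2}{\lambda_j^2},\qquad\lambda_j=\rho^j\prod_{i=1}^j\{2i(2i+d-2)\}^{-1/2},\qquad\lambda_{j+1}\le\frac{\rho\lambda_j}{j+1}.\tag{6}$$

**Step 2: The last visible degree.** Put $\kappa_j=\sqrt k\,4^{-j}\lambda_j$. Then $\kappa_j\to\infty$ for each fixed $j$, and $\kappa_{j+1}\le\rho\kappa_j$. Let $m$ be the largest index with $\kappa_m\ge1$. If $\kappa_{m+1}\not\to0$, pass to a subsequence on which it is bounded below, and replace $m$ by $m+1$. In either case,
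$$m\to\infty,\qquad\kappa_m\ge c,\qquad\kappa_{m+1}\to0.\tag{7}$$
Also $m!\le C\sqrt k$ by (6), so $m<N$.

**Step 3: A perturbation.** Write $t=\sin^2(\phi/2)$ with $\phi\in[0,\pi]$. Under $\mu$, the law of $t$ is
$$d\nu=\tfrac d2t^{d/2-1}dt=\tfrac d2\sin^{d-1}(\phi/2)\cos(\phi/2)\,d\phi.$$
Define $\psi$ on $[0,1]$ by
$$\psi(t)e^{-\rho t/2}\,d\nu=\operatorname{Re}\{e^{im\phi}(1-e^{2i\phi})^d\}\,d\phi.$$
Since $|1-e^{2i\phi}|=4\sin(\phi/2)\cos(\phi/2)$, the function $\psi$ is continuous, bounded by a constant $C_d$, and zero at both endpoints. Extend it by zero.

The right-hand side is $\cos m\phi$ plus cosines of higher frequency, so it annihilates polynomials in $t$ of degree below $m$. Interpolating $t^j$ at $m$ Chebyshev nodes of $[0,1]$ leaves an error of at most $2\cdot4^{-m}\binom jm$. Hence
$$\Bigl|\int\psi\,e^{-\rho t/2}t^j\,d\nu\Bigr|\le C4^{-m}\binom jm,\tag{8}$$
where the bound is zero for $j<m$.

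Fix $0<\delta\le1/(4C_d)$, and let the label probability be $1/2+\delta\psi$. Put $\Psi(z)=\log\cosh(z/2)$. Up to a constant, the negative log-likelihood of a label $y$ at log-odds $z$ is $\Psi(z)-(y-1/2)z$. The population criterion is therefore
$$F(g)=\int\{\Psi(g)-\delta\psi g\}\,d\mu+\frac{\|g\|_{\mathbb H}^2}{2k}.$$
It is strictly convex and invariant under orthogonal maps, so its minimizer over $V$ is radial. Write it as $g^*=e^{-\rho t/2}Q(t)$ with $Q=\sum a_jt^j$. For every $h=e^{-\rho t/2}\sum_{j\le N}b_jt^j$,
$$\int\Psi'(g^*)h\,d\nu=\delta\int\psi h\,d\nu-\frac1k\sum_j\frac{a_jb_j}{\lambda_j^2}.\tag{9}$$

From $F(g^*)\le F(0)=0$ and $\Psi(z)\ge|z|/2-\log2$, we get
$$\int|g^*|\,d\mu\le3,\qquad\|g^*\|_{\mathbb H}^2\le2k.\tag{10}$$
In particular $|a_j|\le\sqrt{2k}\,\lambda_j$, so (6) gives
$$4^{-m}\binom{m+l}{m}|a_{m+l+1}|\le\frac{C\kappa_{m+1}}{l!},\qquad l\ge0.\tag{11}$$

Next, $g^*$ is not small. The polynomial $\cos m\phi$ in $t$ has all its zeros in $[0,1]$, and its leading coefficient has modulus $4^m/2$. Its coefficient of $t^{m-l}$ thus has modulus at most $4^m\binom ml$. By (6) and (7), the function $h_m=e^{-\rho t/2}\cos m\phi$ satisfies
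$$\|h_m\|_{\mathbb H}\le4^m\lambda_m^{-1}\sum_l1/l!\le C\sqrt k.$$
Since $\Psi(z)\le z^2/8$, we have $F(uh_m)\le Cu^2-\delta u\pi/2$ for all real $u$. So $F(g^*)\le-c\delta^2$, which forces $\int|g^*|\,d\mu\ge c\delta$. Convexity of $\Psi$ and Jensen's inequality now give
$$\int g^*\Psi'(g^*)\,d\nu\ge\int\Psi(g^*)\,d\nu\ge c_\delta>0.\tag{12}$$

**Step 4: $|g^*(0)|=|a_0|\to\infty$.** We apply (9) to a function $h$ whose coefficients of order $m$ and higher do not involve $a_m$.

*Case $d\ge3$.* Fix an integer $K$ and take
$$h=e^{-\rho t/2}\{Q(t)-a_0(1-t)^K\}/t.$$
Then $b_j=a_{j+1}$ for $j\ge m$, so $\int\psi h\,d\nu=o(1)$ by (7), (8) and (11). By (6), (10) and $\kappa_K\to\infty$,
$$\|h\|_{\mathbb H}\le\rho\|g^*\|_{\mathbb H}+2^K|a_0|/\lambda_K=o(\sqrt k)(1+|a_0|).$$
So the right side of (9) is $o(1)(1+|a_0|)$. Using $|\Psi'|\le1$, $z\Psi'(z)\ge0$ and (12),
$$c_\delta\le\int\frac{g^*\Psi'(g^*)}t\,d\nu\le|a_0|\int\frac{(1-t)^K}t\,d\nu+o(1)(1+|a_0|).$$
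The last integral is finite for $d\ge3$ and tends to zero as $K\to\infty$. Hence $|a_0|\to\infty$.

*Case $d=2$.* Now $d\nu=dt$. Take
$$h=e^{-\rho t/2}\{(1-t)Q'+mQ\}=(1-t)\frac{dg^*}{dt}+\Bigl\{m+\frac{\rho(1-t)}2\Bigr\}g^*.$$
By integration by parts and (12), the left side of (9) is at least $mc_\delta-\Psi(a_0)$. It suffices to show that the right side is at most $o(m)$.

Here $b_j=(j+1)a_{j+1}+(m-j)a_j$. By (8), (11) and the identity $l\binom{m+l}m=(m+l)\binom{m+l-1}m$, we have $|\int\psi h\,d\nu|\le Cm\kappa_{m+1}=o(m)$. By (6) and (10),
$$-\frac1k\sum_j\frac{a_jb_j}{\lambda_j^2}\le2\rho+\sum_{j>m}(j-m)\frac{a_j^2}{k\lambda_j^2}.$$
Fix $\eta>0$. The terms with $j-m\le\eta m$ contribute at most $2\eta m$. For the others, (9) with $h=e^{-\rho t/2}t^j$ gives $|a_j|\le k\lambda_j^2$. Therefore
$$\frac{a_j^2}{k\lambda_j^2}\le k\lambda_j^2\le16^{m+1}m^{-2(j-m-1)},$$
and these terms contribute $o(1)$. As $\eta$ was arbitrary, $\Psi(a_0)\to\infty$.

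**Step 5: The posterior follows $g^*$.** Let $\|h\|_\infty=\sup_{B_{2r}}|h|$, and take $h\in V$ with $\|h\|_\infty=1$. By (4), $|h|\ge C^{-N}$ on a set of $\mu$-measure at least $3/4$. By (10), $|g^*|\le6$ on a set of measure at least $1/2$. The gradient of $F$ vanishes at $g^*$, and $\Psi''\ge c$ on $[-7,7]$. So
$$F(g^*+h)-F(g^*)\ge\tau:=cC^{-2N}=k^{-o(1)}.$$

The posterior on $V$ has Lebesgue density proportional to $e^{-kF_n}$, where $F_n$ is $F$ with the integral replaced by the average loss over $\mathcal D_n(0)$. Put $\Delta_n(h)=F_n(g^*+h)-F_n(g^*)$. We claim that, with probability tending to one,
$$\sup_{\|h\|_\infty\le1}|\Delta_n(h)-F(g^*+h)+F(g^*)|\le Ck^{-1/3}.$$
The loss is 1-Lipschitz in the log-odds. With probability tending to one, the neighbors and the samples in $B_r$ differ by at most $k^{2/3}$ points, so we may sum over the latter. For fixed $h$, Bernstein's inequality bounds the probability of a deviation $k^{-1/3}$ by $2e^{-ck^{1/3}}$. A $1/k$-net of the unit ball of $V$ has at most $(3k)^{\dim V}$ points, and $\dim V\le(2N+1)^d$. A union bound proves the claim.

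On this event $\Delta_n\ge\tau/2$ on $\{\|h\|_\infty=1\}$, and by convexity on $\{\|h\|_\infty\ge1\}$. Convexity also gives $\Delta_n(h/2)\le\Delta_n(h)/2$. Hence
$$\int_{\|h\|_\infty\ge1}e^{-k\Delta_n}\le e^{-k\tau/4}\int e^{-k\Delta_n/2}\le2^{\dim V}e^{-k\tau/4}\int e^{-k\Delta_n}.$$
The prefactor tends to zero, so the posterior probability of $|g(0)-a_0|\le1$ tends to one. Replacing $\psi$ by $-\psi$ replaces $a_0$ by $-a_0$. Choosing the sign for each $n$, we can make $\pi_{n,k}(0)$ tend in probability to either $0$ or $1$.

**Step 6: Gluing.** We finish with a gliding hump argument. At stage $i\ge1$, use Steps 3–5 to choose $n_i$, its radius $r_i$, and a continuous perturbation $\chi_i$ supported in $B_{r_i}$ with $|\chi_i|\le2^{-i-1}$. We require that under $1/2+\chi_i$, with probability at least $1-2^{-i}$, the neighbors lie in $B_{2r_i}$ and the prediction is within $2^{-i}$ of $i\bmod2$.

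Then choose $\epsilon_i<r_i$ with $n_iP_0(\|X\|\le2\epsilon_i)\le2^{-i}$. Let $\tilde\chi_i$ be $\chi_i$ times a continuous cutoff that vanishes on $B_{\epsilon_i}$ and equals one outside $B_{2\epsilon_i}$. At the next stage, take $n_{i+1}>n_i$ so large that $2r_{i+1}<\epsilon_i$.

The $\tilde\chi_i$ have disjoint supports. So $p_0=1/2+\sum_i\tilde\chi_i$ is continuous, takes values in $[1/4,3/4]$, and has $p_0(0)=1/2$. It agrees with $1/2+\chi_i$ on $B_{2r_i}\setminus B_{2\epsilon_i}$. Under $p_0$, the event of stage $i$ therefore fails with probability at most $2^{1-i}$. The Borel–Cantelli lemma completes the proof. ∎

### A.4 Proof of Theorem 4.1

All constants are uniform over $\mathcal P(\beta,L)$. The complement of $\mathcal E$ contributes at most $Ce^{-ck}$ to the risk, and on $\mathcal E$ we have $\sqrt kR^\beta\asymp1$. Define the local parameter
$$\vartheta_\alpha=\sqrt kR^{|\alpha|}\{J_\alpha(g)-j_{0,\alpha}\},\qquad|\alpha|\le\ell.$$
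Its prior density is $v\varphi_n$, where
$$v=\prod_\alpha(\sqrt kR^{|\alpha|})^{-1}\ge k^{-D/2},\qquad\varphi_n(\vartheta)=\varphi\Bigl(j_0+\bigl(\vartheta_\alpha/(\sqrt kR^{|\alpha|})\bigr)_\alpha\Bigr).$$
Since $|\alpha|\le\beta$, we have $\sqrt kR^{|\alpha|}\ge c$. So $\varphi_n$ is bounded above, and it is bounded below on each fixed ball.

Put $a=(\gamma-\beta)/(4\beta)$ and $\mathcal G=\{\sqrt kR^\gamma M_\gamma(g)\le k^{-a}\}$. As $\sqrt kR^\gamma\asymp k^{-2a}$, Markov's inequality gives
$$\Pi(\mathcal G^c)=O(k^{-q})\quad\text{for every }q.\tag{13}$$
For $g\in\mathcal G$, condition (2) yields
$$\max_i\bigl|\sqrt k\,(g-g_0)(X_i)-\vartheta^\top\Phi(U_i)\bigr|\le C.\tag{14}$$

Let $t_0\le t\le\sqrt k$ for a large constant $t_0$. The set $G=\mathcal G\cap\{\|\vartheta\|\le1\}$ has prior mass at least $cv$. Lemma A.3 with $\eta=C/\sqrt k$ and $z=4\log t$ gives
$$\mathbb P_0(Z<cvt^{-4})\le e^{-c\log^2t}.$$
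By (14), Lemma A.2 applies with $\theta=\vartheta/\sqrt k$ to every $g\in\mathcal G$ with $\|\vartheta\|>t$. Hence
$$\int_{\|\vartheta\|>t}\mathbb P_g\Bigl(\|S\|\le\frac{c_3t}{\sqrt k}\Bigr)d\Pi\le\Pi(\mathcal G^c)+Ce^{-ck}+Cv\int_{\|\vartheta\|>t}e^{-c\|\vartheta\|^2}d\vartheta\le Cvt^{-8}.$$
The last step uses (13) and $vt^{-8}\ge k^{-D/2-4}$. Inserting these bounds into (5),
$$\mathbb E_0\,\Pi(\|\vartheta\|>t\mid\mathcal D_n(x))\le Ct^{-4},\qquad0<t\le\sqrt k,\tag{15}$$
where the range $t<t_0$ is covered by enlarging $C$.

Finally, $j_{0,0}=g_0(x)$, so $\sqrt k\,|\sigma(g(x))-p_0(x)|\le\min(\|\vartheta\|,\sqrt k)$. Jensen's inequality and (15) give
$$k\,\mathbb E_0\{\pi_{n,k}(x)-p_0(x)\}^2\le\int_0^{\sqrt k}2t\min(1,Ct^{-4})\,dt\le C.\qquad∎$$

### A.5 Proof of Remark 4.2

The posterior mean is $\sum_iw_iY_i$, where $w$ minimizes
$$\mathbb E_\Pi\Bigl\{g(x)-\sum_iw_ig(X_i)\Bigr\}^2+s^2\|w\|^2$$
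and $s^2$ is the working noise variance. On $\mathcal E$, the matrix $\hat\Gamma=k^{-1}\sum_i\Phi(U_i)\Phi(U_i)^\top$ has eigenvalues at least $c_1^2/2$. The weights $k^{-1}(\hat\Gamma^{-1}\Phi(U_i))_0$ reproduce polynomials of degree $\ell$ and make the criterion $O(R^{2\gamma}+1/k)=O(1/k)$. So the minimizer has $\|w\|^2=O(1/k)$ and $\sum|w_i|=O(1)$.

Removing the Taylor remainder shows that $J(g)^\top\{\Phi(0)-\sum_iw_i\Phi(X_i-x)\}$ has second moment $O(1/k)$. The covariance of $J(g)$ is nonsingular, so the vector in braces is $O(k^{-1/2})$. By (2), the bias is $O(k^{-1/2})$, and the variance is $O(1/k)$.

Off $\mathcal E$, comparison with $w=0$ gives $\|w\|\le C$. This event thus contributes $O(ke^{-ck})$. ∎

### A.6 Proof of Theorems 5.1 and 5.2

Keep the notation of Sections A.4 and A.5, with $j_0=J(g_0)$ for Theorem 5.2. Let $g^{(\vartheta)}$ be the polynomial of degree at most $\ell$ with local parameter $\vartheta$, and let $\bar g=g^{(0)}$. Put
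$$W=k^{-1/2}\sum_i\{Y_i-\sigma(\bar g(X_i))\}\Phi(U_i).$$
Since $\max_i|(\bar g-g_0)(X_i)|\le C/\sqrt k$, both $W$ and $\log\Lambda_{\bar g}$ are $O_P(1)$.

Fix $T$. For $g\in\mathcal G$ with local parameter $\vartheta$, Pinsker's inequality gives $\mathbb E_0|\Lambda_g-\Lambda_{g^{(\vartheta)}}|\le k^{-a}$. Together with (13),
$$\mathbb E_0\int_{\|\vartheta\|\le T}|\Lambda_g-\Lambda_{g^{(\vartheta)}}|\,d\Pi\le CT^Dvk^{-a}+2\Pi(\mathcal G^c)=o(v).$$
Uniformly on $\|\vartheta\|\le T$, Taylor expansion gives
$$\log\frac{\Lambda_{g^{(\vartheta)}}}{\Lambda_{\bar g}}=\vartheta^\top W-\frac\omega2\vartheta^\top\hat\Gamma\vartheta+o(1),\qquad\sqrt k\{\sigma(g(x))-p_0(x)\}=\omega\vartheta_0+o(1).$$
In particular, $v^{-1}\int_{\|\vartheta\|\le T}\Lambda_{g^{(\vartheta)}}d\Pi$ is bounded away from zero in probability. It follows that
$$\sqrt k\{\pi_{n,k}(x)-p_0(x)\}=\omega\,\frac{\int\vartheta_0\,e^{\vartheta^\top W-\omega\vartheta^\top\hat\Gamma\vartheta/2}\varphi_n(\vartheta)\,d\vartheta}{\int e^{\vartheta^\top W-\omega\vartheta^\top\hat\Gamma\vartheta/2}\varphi_n(\vartheta)\,d\vartheta}+o_P(1)\tag{16}$$
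holds when the posterior and both integrals are restricted to $\|\vartheta\|\le T$. Now let $T\to\infty$. The omitted part is negligible on the left by (15). It is negligible on the right because $\varphi_n\le C$, $W=O_P(1)$, and the eigenvalues of $\hat\Gamma$ are bounded below. This proves (16).

*Non-integer $\beta$.* Every $\sqrt kR^{|\alpha|}$ diverges, so $\varphi_n\to\varphi(j_0)$ locally uniformly. The right side of (16) is then $(\hat\Gamma^{-1}W)_0+o_P(1)$. On the neighbors, $\sigma\circ\bar g$ differs from its Taylor polynomial of degree $\ell$ by $O(R^{\ell+1})=o(k^{-1/2})$. Least squares reproduces this polynomial, so also $\sqrt k\{\hat p_\ell(x)-p_0(x)\}=(\hat\Gamma^{-1}W)_0+o(1)$. This proves Theorem 5.1.

*Integer $\beta$.* Continuity of $f_0$ gives $\hat\Gamma\to\Gamma$ and $\sqrt kR^\ell\to b$ in probability. Since $g_0-\bar g=o(k^{-1/2})$ on the neighbors, the central limit theorem gives $W\to\mathcal N(0,\omega\Gamma)$. In block notation, $\varphi_n(\vartheta)\to\varphi(J_1(g_0),J_2(g_0)+\vartheta_2/b)$ locally uniformly. So we may pass to the limit in (16).

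Given $\vartheta_2$, the Gaussian integral over $\vartheta_1$ gives $\omega\vartheta_0$ the mean $(\Gamma_{11}^{-1}W_1)_0-\omega\mathbf a^\top\vartheta_2$. The remaining likelihood of $\vartheta_2$ is Gaussian with precision $\omega\Sigma$ and center
$$(\omega\Sigma)^{-1}(W_2-\Gamma_{21}\Gamma_{11}^{-1}W_1).$$
In the limit, this center is $\mathcal N(0,(\omega\Sigma)^{-1})$ and independent of $W_1$. Substituting $\vartheta_2=b\{J_2-J_2(g_0)\}$ and $\zeta=(\Gamma_{11}^{-1}W_1)_0$ proves Theorem 5.2. ∎

### A.7 Proof of Lemma 6.1 and Corollary 6.2

For $e\ne0$, the variance of $e^\top J(g)$ is $\int|\sum_\alpha e_\alpha(i\xi)^\alpha/\alpha!|^2S(\xi)\,d\xi>0$. So $J(g)$ is a nondegenerate Gaussian vector.

We may take $\nu<\ell+1$. The mean-square derivatives of order $\ell$ then have increments with variance $O(\|u\|^{2(\nu-\ell)})$. By Kolmogorov's criterion, the paths are locally $\gamma$-Hölder for $\beta<\gamma<\nu$. Thus $M_\gamma$ is an almost surely finite seminorm, and it has sub-Gaussian tails by Fernique's theorem. The squared exponential process has smooth paths, so this applies to every $\gamma$.

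For the corollary, (A1) and (2) hold with a common $L$ at all $x\in[0,1]^d$. By stationarity, the constant in Theorem 4.1 does not depend on $x$. So some candidate $k$ has integrated risk $O(n^{-2\beta/(2\beta+d)})$. For responses and predictions in $[0,1]$, hold-out selection among $K$ candidates has risk at most twice the best candidate's risk plus $C(1+\log K)/n$ (Györfi et al., 2002, Theorem 7.1). Here $K=O(\log n)$. ∎

### A.8 Proof of Lemma 6.3

All derivatives of $\tanh$ are bounded. Hence $M_{\ell+1}(g)\le C\sum_i|a_i|\|w_i\|^{\ell+1}$, which has all moments.

Put $z_i=w_i^\top x+b_i$ and $v_i=(\tanh^{(|\alpha|)}(z_i)\,w_i^\alpha/\alpha!)_{|\alpha|\le\ell}$. Given the hidden weights, $J(g)\sim\mathcal N(0,A)$ with $A=\sum_iv_iv_i^\top$. By dominated convergence, its density is bounded, continuous and positive once $\mathbb E(\det A)^{-1/2}<\infty$.

The entries of $v_i$ are polynomials in $(w_i,\tanh z_i)$. They are linearly independent, because they involve distinct monomials in $w_i$. So $P=\det(v_1,\dots,v_D)$ is a nonzero polynomial in these variables, of a degree $N$ that depends only on $\ell$ and $d$.

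The density of $(w_i,\tanh z_i)$ is at most
$$Ce^{-c\|w\|^2-cz^2}\cosh^2z\le Ce^{-c\|w\|^2}$$
on $\mathbb R^d\times(-1,1)$, so it is dominated by a multiple of a Gaussian density. Under a nondegenerate Gaussian law, a nonzero polynomial of degree $N$ has modulus at most $\epsilon$ with probability $O(\epsilon^{1/N})$ (Carbery and Wright, 2001). Hence $\mathbb P(|P|\le\epsilon)\le C\epsilon^{1/N}$.

If $H\ge2ND$, there are $2N$ disjoint groups of $D$ units, and $\det A$ is at least the squared determinant of each group. By independence, $\mathbb P\{(\det A)^{1/2}\le\epsilon\}\le C\epsilon^2$. This gives the required expectation. ∎
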